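\documentclass{ifacconf}

\usepackage{amssymb,amsmath,amsfonts}
\usepackage{natbib}

\def\la{\lambda}
\def\La{\Lambda}
\def\ve{\varepsilon}
\def\ones{\mathbf{1}}
\def\diag{\mathop{\rm diag}\nolimits}
\def\fj{\mathop{\mathbf{FJ}}\nolimits}
\def\cfj{\mathop{\mathbf{CFJ}}\nolimits}

\begin{document}

\begin{frontmatter}
\title{A short proof of a stability criterion for time-varying
influence networks with prejudiced agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Friedkin-Johnsen model of opinion formation, agents average each
other's opinions while staying attached to their own \emph{prejudices}.
\citet{PTCF2017} proved that the time-varying model is asymptotically
stable if, in infinitely many time windows of a fixed length, the influence
of uniformly prejudiced agents reaches everyone along time-ordered walks
with uniformly positive weights. In this paper, we give a simpler proof of
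that theorem under the same hypotheses. To estimate a row of the transition
matrix over a window, we erase all susceptibility matrices except one. This
replaces an auxiliary lemma and an inductive estimate by a single
inequality. The original contraction factor and the original spectral radius
bound for the time-invariant model are recovered without loss.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Repeated averaging of opinions~\citep{DeGroot} explains how a social group
can come to agree. The model of~\citet{FJ1999}, called the FJ model below,
also explains lasting disagreement: each agent may mix the average with a
fixed \emph{prejudice}. The model is asymptotically stable when the effect
of the initial opinions dies out. For a constant network, this happens
exactly when every agent is prejudiced or linked by a walk to a prejudiced
one~\citep{Frasca2013,Parsegov2017}; see~\citep{Azimzadeh2019} for the
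underlying fact about powers of a substochastic matrix.

When the network changes, this condition may hold at every instant without
implying stability. \citet{PTCF2017} found a sufficient condition that takes
the order of interactions into account. Their main result, restated as
Theorem~\ref{thm.main} below, is proved in three stages. An auxiliary lemma
expresses the row deficiencies of a product (one minus the row sums) through
those of the factors. An induction with two cases then carries a lower bound
on the deficiencies across a time window. A second induction counts disjoint
windows. \citet{AA2025} recast the criterion in terms of temporal paths and
again multiply the bounds over disjoint windows. In Case~2 of their Lemma~1,
the passage from the weight of a path to a row sum of the transition matrix
is stated without derivation. This step needs an argument, since the
transition matrix also contains the susceptibilities of the agents along the
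path.

In this paper, we show that these susceptibilities can simply be erased.
What remains is a weighted average of the susceptibilities at one instant,
which is estimated in one line. The stability theorem then follows by
passing to the limit in a monotone sequence. The proof needs no calculus of
deficiencies, no inductive estimate and no selection of disjoint windows.

The two theorems and the lemma stated below are due to~\citet{PTCF2017}; the
contribution here is the proof, and its ingredients have well-known
antecedents. Following one favorable walk is the classical way to prove
absorption in a Markov chain~\citep{KemenySnell}, and the formulation by
temporal walks is that of~\citet{AA2025}. Comparing a substochastic
iteration with a stochastic one underlies the method of averaging
inequalities~\citep{ProCao2017,PCC2020}. Monotonicity of the extreme
opinions is a standard tool in consensus theory~\citep{Moreau2005}.

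\section{Preliminaries and notation}

All matrices are $n\times n$. We write $I$ for the identity matrix, $\ones$
for the vector of ones and $e_j$ for the $j$th coordinate vector.
Inequalities between vectors or matrices are entrywise. A matrix $A\ge 0$ is
\emph{stochastic} if $A\ones=\ones$ and \emph{substochastic} if
$A\ones\le\ones$. Products of stochastic matrices are stochastic, and an
empty product equals $I$. A product of nonnegative matrices cannot decrease
when its factors are increased.

Let $\|x\|=\max_i|x_i|$. The induced norm $\|A\|$ of a nonnegative matrix is
its largest row sum, and the spectral radius satisfies $\rho(A)\le\|A\|$.

\section{The Friedkin-Johnsen model and its convergence speed}

Let $x(k)\in\mathbb R^n$ collect the opinions of $n$ agents at time $k$, and
let $u\in\mathbb R^n$ collect their prejudices. The FJ model is
\begin{equation}\label{eq.fj}
x(k+1)=\La Wx(k)+(I-\La)u.
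\end{equation}
Here $W=(w_{ij})$ is a stochastic matrix of \emph{influence weights}, and
$\La=\diag(\la_{11},\ldots,\la_{nn})$ is a matrix of \emph{susceptibilities}
with $0\le\La\le I$. Every pair $(\La,W)$ in this paper is of this form. For
$\delta>0$, the agents that give weight at least $\delta$ to their
prejudices form the set
\[
S^{\delta}_{\La}=\{i:\la_{ii}\le 1-\delta\}.
\]

\begin{defn}
Let $\delta,\ve>0$ and let $s\ge 0$ be an integer. We write
$(\La,W)\in\fj[\delta,\ve,s]$ if from every agent one can reach
$S^{\delta}_{\La}$ in at most $s$ steps (possibly none), using only steps
$i\mapsto j$ with $w_{ij}\ge\ve$.
\end{defn}

On this class, the convergence speed of~\eqref{eq.fj} has an explicit
bound~\citep[Section~4.2]{PTCF2017}.

\begin{thm}\label{thm.rho}
If $\delta,\ve\in(0,1]$ and $(\La,W)\in\fj[\delta,\ve,s]$, then
$\rho(\La W)\le(1-\delta\ve^s)^{1/(s+1)}$.
\end{thm}

As $\delta$ and $\ve$ are thresholds for numbers in $[0,1]$, the range
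$\delta,\ve\le 1$ is implicit in the original estimates.

\section{Time-varying FJ model}

Now let both matrices depend on time:
\begin{equation}\label{eq.tv}
x(k+1)=\La(k)W(k)x(k)+(I-\La(k))u.
\end{equation}
The model~\eqref{eq.tv} is \emph{asymptotically stable} if every solution
with $u=0$ tends to zero.

A \emph{window} is a finite sequence $\{(\La^{(k)},W^{(k)})\}_{k=0}^{s}$.
Given $\delta,\ve>0$, the spread of prejudice within a window is recorded by
the sets $J_0=S^{\delta}_{\La^{(0)}}$ and, for $1\le k\le s$,
\begin{equation}\label{eq.J}
J_k=S^{\delta}_{\La^{(k)}}\cup
\{i: w^{(k)}_{ij}\ge\ve\ \text{for some }j\in J_{k-1}\}.
\end{equation}

\begin{defn}
The window lies in the class $\cfj[\delta,\ve,s]$ if $J_s=\{1,\ldots,n\}$.
\end{defn}

Each such window is a contraction.

\begin{lem}\label{lem.window}
Let $\delta,\ve\in(0,1]$. For a window in $\cfj[\delta,\ve,s]$, the
transition matrix
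\[
\mathcal P=\La^{(s)}W^{(s)}\cdots\La^{(0)}W^{(0)}
\]
satisfies $\|\mathcal P\|\le 1-\delta\ve^s$.
\end{lem}

The main theorem of~\citet[Section~5]{PTCF2017} reads as follows.

\begin{thm}\label{thm.main}
Fix $\delta,\ve>0$ and an integer $s\ge 0$. Suppose that the window
$\{(\La(m+k),W(m+k))\}_{k=0}^{s}$ lies in $\cfj[\delta,\ve,s]$ for
infinitely many $m$. Then~\eqref{eq.tv} is asymptotically stable.
\end{thm}

The windows may overlap or be arbitrarily far apart. Zero self-weights and
zero susceptibilities are allowed. The next example shows that the factor in
Lemma~\ref{lem.window} is exact, and that the window length in
Theorem~\ref{thm.main} cannot be left unrestricted.

{\bf Example.} Let $n=2$, $s\ge 1$ and $\delta,\ve\in(0,1]$. Take
$\La^{(0)}=\diag(1-\delta,1)$, $\La^{(k)}=I$ for $k\ge 1$, and
\[
W^{(k)}=\begin{bmatrix}\ve&1-\ve\\0&1\end{bmatrix}\ (k<s),\quad
W^{(s)}=\begin{bmatrix}\ve&1-\ve\\ \ve&1-\ve\end{bmatrix}.
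\]
Then $1\in J_k$ for all $k$, and $J_s=\{1,2\}$. Steps $0,\ldots,s-1$ take
$\ones$ to $(1-\delta\ve^{s-1},1)^{\top}$, so
$\mathcal P\ones=(1-\delta\ve^s)\ones$.

Now put $\delta=\ve=1/2$ and concatenate these windows for $s=1,2,\ldots$.
The solution with $x(0)=\ones$ and $u=0$ does not tend to zero, because
$\prod_{s\ge1}(1-2^{-s-1})\ge 1/2$. Some restriction on the lengths must
therefore also be understood in~\citep[Theorem~1]{AA2025}, where none is
stated.

\section{Proofs}

We first prove the lemma and the main theorem, and then specialize to
constant matrices.

\subsection{Proofs of Lemma~\ref{lem.window} and Theorem~\ref{thm.main}}

\emph{Proof of Lemma~\ref{lem.window}.} Fix an agent $i$ and
read~\eqref{eq.J} backwards from $i_s=i\in J_s$: while
$i_k\notin S^{\delta}_{\La^{(k)}}$, choose $i_{k-1}\in J_{k-1}$ with
$w^{(k)}_{i_ki_{k-1}}\ge\ve$. Since $J_0=S^{\delta}_{\La^{(0)}}$, this walk
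stops at some time $t\ge 0$, at an agent $j=i_t\in S^{\delta}_{\La^{(t)}}$.
The product of its weights is one term of the entry $q_{ij}$ of the
stochastic matrix $Q=W^{(s)}\cdots W^{(t+1)}$, so
$q_{ij}\ge\ve^{s-t}\ge\ve^s$.

Replacing every $\La^{(k)}$ with $k\ne t$ by $I$ can only increase
$\mathcal P$. Since $W^{(t)}\cdots W^{(0)}\ones=\ones$, this gives
\begin{equation}\label{eq.key}
\mathcal P\ones\le Q\La^{(t)}\ones\le Q(\ones-\delta e_j)
=\ones-\delta Qe_j.
\end{equation}
Thus the $i$th row sum of $\mathcal P$ is at most
$1-\delta q_{ij}\le 1-\delta\ve^s$. $\blacksquare$

\emph{Proof of Theorem~\ref{thm.main}.} Decreasing $\delta$ or $\ve$ can
only enlarge the sets $J_k$, so assume $\delta,\ve\le 1$. Let $u=0$. As
$\|\La(k)W(k)\|\le 1$, the sequence $\|x(k)\|$ is non-increasing and has a
limit $\mu\ge 0$. By Lemma~\ref{lem.window},
\[
\|x(m+s+1)\|\le(1-\delta\ve^s)\|x(m)\|
\]
for infinitely many $m$. Hence $\mu\le(1-\delta\ve^s)\mu$, that is,
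$\mu=0$. $\blacksquare$

\emph{Remark.} In the familiar random walk picture of prejudiced agents
(see, e.g., \citealp{Ghaderi2014}), a row sum of $\mathcal P$ is the
probability that a walker escapes absorption. Requiring the walker to follow
the chosen walk and to be absorbed precisely at its end gives only the factor
$1-\delta(1-\delta)^s\ve^s$. The first inequality in~\eqref{eq.key} says
instead that surviving all steps entails surviving step $t$. This is why the
exact factor comes out with no further work.

\subsection{Proof of Theorem~\ref{thm.rho}}

Consider the window formed by $s+1$ copies of $(\La,W)$. Label the walk from
an agent $i$ to $S^{\delta}_{\La}$ as
$i=i_s\mapsto\cdots\mapsto i_t$, where $t\ge 0$ because the walk has at most
$s$ steps. By~\eqref{eq.J}, $i_t\in J_t,\ldots,i_s\in J_s$. The window
therefore lies in $\cfj[\delta,\ve,s]$, and Lemma~\ref{lem.window} yields
\[
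\rho(\La W)^{s+1}\le\|(\La W)^{s+1}\|\le 1-\delta\ve^s.\quad\blacksquare
\]

\section{Conclusions}

The stability criterion of~\citet{PTCF2017}, its contraction factor and the
accompanying spectral radius bound all follow from
inequality~\eqref{eq.key}. For each agent it suffices to retain the
susceptibility of one agent at one instant and to set all other
susceptibilities equal to one. The example shows that, in the worst case
over $\cfj[\delta,\ve,s]$, nothing is lost by doing so.

\end{document}
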